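# Identification of the linear part of errors-in-variables Wiener systems with non-Gaussian input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the stable linear subsystem, of known orders, of an errors-in-variables Wiener system. The input is i.i.d., with an exponential moment and an unknown law. The two observation noises are independent stationary mixing processes with unknown laws. The unknown nonlinearity may be any measurable function giving a nonconstant output if the input has a density of bounded variation supported on an interval. For other inputs it is assumed smooth and nondegenerate.

When the impulse response is infinite, a recursive algorithm estimates the denominator with error $o(k^{-\nu})$ almost surely. Any $\nu<1/2$ is reached by taking one tuning integer large relative to the spread of the time constants. The same holds for the numerator if its degree does not exceed that of the denominator.

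Infinite memory is essential. For white Gaussian noises of known variances, and a smooth class of near-Gaussian inputs and increasing nonlinearities, a finite impulse response with at least two taps can be estimated only at a logarithmic rate. In the same class, every stable rational infinite impulse response can be estimated faster than any power of the logarithm.

**Keywords:** Wiener systems; Errors-in-variables; Non-Gaussian input; Recursive estimation; Convergence rate; Lower bound

## 1. Introduction

A Wiener system is a linear filter followed by a memoryless nonlinearity. In the errors-in-variables (EIV) problem, its input and its output are both recorded with noise. The linear EIV problem is surveyed by Söderström (2007). There a non-Gaussian input is an advantage, because higher-order cumulants become available (Tugnait, 1992).

For Wiener systems with a nonparametric nonlinearity, the existing algorithms need a Gaussian input. Mu and Chen (2013) estimate the linear subsystem with error $o(k^{-\nu})$ for every $\nu<1/2$, and then recover the nonlinearity by deconvolution. Their method rests on the fact that, for Gaussian input, cross-correlations are proportional to the impulse response (Bussgang, 1952). The later algorithms of Mu and Chen (2014) and Song and Huang (2020) also use Gaussian inputs. This is a serious restriction, since an input that cannot be measured exactly can seldom be designed. Without it the correlation estimates are in general inconsistent (see Section 6).

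For exactly observed regressors, non-Gaussian laws can be treated by density derivatives (Härdle & Stoker, 1989) or nonparametric regression (Pawlak, Hasiewicz, & Wachel, 2007). Input noise turns these steps into deconvolution problems, whose rates under Gaussian noise are logarithmic (Fan & Truong, 1993). The surrogate methods of Carroll and Li (1992) and Li and Yin (2007) avoid deconvolution, but are exact only under normality or a linearity condition. Static models with unknown noise laws are treated by Schennach and Hu (2013) and by Gassiat, Le Corff, and Lehéricy (2022), who obtain logarithmic rates for the signal density. We know of no earlier polynomial rate for an EIV Wiener system with a nonparametric nonlinearity and a general unknown input law.

We consider the SISO system

$$C(z)v_k=D(z)x_k,\qquad u_k=x_k+\eta_k,\qquad y_k=f(v_k)+\varepsilon_k, \tag{1}$$

$$C(z)=1+c_1z+\dots+c_pz^p,\qquad D(z)=z+d_2z^2+\dots+d_qz^q, \tag{2}$$

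in steady state. Here $z$ is the backward shift and $p,q$ are known. The aim is to estimate $\theta=(c_1,\dots,c_p,d_2,\dots,d_q)$ from $\{u_k,y_k\}$. The function $f$ is an unknown nuisance and is not estimated. With the assumptions H1–H6 of Section 2, the results are as follows.

1. Under H1–H4, which include $p\ge1$, the rate $o(k^{-\nu})$ is attainable for any $\nu<1/2$ without knowledge of any distribution (Theorem 1). This holds for $C(z)$ whatever $q$ is, and for all of $\theta$ when $q\le p$.
2. Under H5–H6 with $p=0$ and $q\ge2$, no estimator does better than a power of $1/\log n$ from $n$ observations. This holds uniformly on any open set of systems, and pointwise at a Baire-generic system (Theorem 2).
3. Under H5–H6, a logarithmic rate is attained for $p=0$. For a stable coprime model with $p\ge1$, the rate $\exp(-c(\log n)^{2/3})$ is attained for every $q$ (Theorem 3).

Thus, within the class H5–H6, the problem is logarithmically hard exactly when the memory is finite, apart from the trivial one-tap case.

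Section 2 states the assumptions and the algorithms, and Section 3 collects auxiliary results. Section 4 proves the main convergence rate. Section 5 compares finite and infinite memory. Section 6 gives an example and Section 7 concludes.

## 2. Assumptions and algorithms

### 2.1. Assumptions

**H1** $\{x_k\}$ is i.i.d. and nondegenerate, and $Ee^{s|x_k|}<\infty$ for some $s>0$.

**H2** $p\ge1$, $c_p\ne0$, $C(z)$ and $D(z)$ are coprime, and $C(z)\neq0$ for $|z|\le1$.

Write $v_k=\sum_{i\ge1}h_ix_{k-i}$. Put $h_i=0$ for $i\le0$, $d_1=1$, and $d_i=0$ for $i>q$. Then $h_1=1$ and

$$h_i+c_1h_{i-1}+\dots+c_ph_{i-p}=d_i,\qquad i\ge1. \tag{3}$$

Let $\rho_-$ and $\rho_+$ be the smallest and largest moduli of the roots of $z^p+c_1z^{p-1}+\dots+c_p$. The ratio of the longest time constant to the shortest is

$$\kappa\triangleq\log\rho_-/\log\rho_+\ge1.$$

**H3** The processes $\{x_k\}$, $\{\eta_k\}$, $\{\varepsilon_k\}$ are mutually independent. Each noise is strictly stationary and $\alpha$-mixing with summable coefficients.

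**H4** One of the following holds.

- (a) The law of $x_k$ has a density of bounded variation, and its support is an interval, possibly unbounded. The function $f$ is measurable and $f(v_k)$ is not a.s. constant.
- (b) $f\in C^\infty$, each derivative of $f$ grows at most polynomially, and $P(f'(v_k)\ne0)>0$.

For the last two assumptions, fix an integer $r\ge2$. Let $\mathcal B$ be the Banach space of real functions whose derivatives of orders $0,\dots,r$ are bounded and uniformly continuous. Let $\varphi$ be the standard normal density.

**H5** The three processes are mutually independent and i.i.d. The noises are zero-mean Gaussian with known positive variances.

**H6** The input density is $\psi=e^g\varphi/\int e^g\varphi$, and $f(v)=v+\tilde f(v)$. Here $g,\tilde f\in\mathcal B$ are unknown and $\|\tilde f'\|_\infty<1$.

Theorem 1 uses only H1–H4. The noises need no moments, and the ARMA noises of Mu and Chen (2013) are covered in steady state. Condition H4(a) admits quantizers, dead zones and even functions, while H4(b) admits binary inputs. No correlation between input and output is required to be nonzero.

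Under H2, the case $q\le p$ is that of a strictly proper state-space model with a nonsingular state matrix. Such models arise from zero-order-hold sampling of a plant without delay. Conditions H5–H6 are used only in Sections 2.3 and 5.

Throughout, $\iota^2=-1$, $X_i\triangleq x_{-i}$ and $v\triangleq v_0$. The letters $K$ and $c$ without subscripts denote positive constants that may change from line to line.

### 2.2. Recursive estimation of $\theta$

For $b\in\mathbb R$ and a finitely supported real sequence $\xi=(\xi(i))_{i\ge1}$, define

$$Z_k(b,\xi)\triangleq\exp\Big(\iota by_k+\iota\sum_i\xi(i)u_{k-i}\Big),\qquad \chi(b,\xi)\triangleq EZ_k(b,\xi).$$

Let $\Phi_x$ and $\Phi_\varepsilon$ be the characteristic functions of $x_k$ and $\varepsilon_k$.

**Lemma 1.** *Assume H1–H3 and $\chi(0,\xi)\ne0$. Then*

$$\frac{\chi(b,\xi)}{\chi(0,\xi)}=\Phi_\varepsilon(b)\,E\big[e^{\iota bf(v)}\Lambda_\xi\big],\qquad \Lambda_\xi\triangleq\prod_i\frac{e^{\iota\xi(i)X_i}}{\Phi_x(\xi(i))}, \tag{4}$$

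*and $|\Lambda_\xi|\le1/|\chi(0,\xi)|$.*

**Proof.** By independence, the numerator and denominator contain the same factor $E\exp(\iota\sum_i\xi(i)\eta_{-i})$. It cancels, and its modulus is at most one. □

Cancelling an unknown noise in this way is a known device; see Gassiat et al. (2022).

The idea of the algorithm is that a remote input moves $v_k$ only slightly, so the response of (4) to it has a Taylor expansion. We combine several ratios (4) so that the terms of orders $2,\dots,J$ vanish. The right combination can be recognized from the data, because it shows no interaction between distinct remote inputs. Its response to the input at lag $i$ is then proportional to $h_i$, up to terms of order $J+1$.

A *test* is a pair $(b,\xi)$ as above, with all entries rational and in $[-1,1]$. Fix a list $(b_j,\xi_j)_{j\ge1}$ of all tests, repetitions allowed, in which $\xi_j$ is supported in $\{1,\dots,j\}$. Fix an integer $J\ge2$, and put $W_i\triangleq\{i+1,\dots,i+pJ\}$. The indicator sequence of a set $T$ is denoted by $1_T$.

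Epoch $l$ consists of the times $n<k\le2n$, where $n=2^l$. In this epoch the indices range over $j\le\sqrt l$ and $\sqrt l\le i\le l^2$.

**Step 1.** For $b\in\{0,b_j\}$ and $\xi=\xi_j+1_T/l$, with $T\subset W_i$ and $|T|\le J$, run

$$\chi_k=\chi_{k-1}-\frac1{k-n}\big(\chi_{k-1}-Z_k(b,\xi)\big). \tag{5}$$

Denote the value at $k=2n$ by $\hat\chi(b,\xi)$.

**Step 2.** Retain the tests with $|\hat\chi(0,\xi_j)|\ge1/2$. For $S\subset W_i$ with $1\le|S|\le J$, put

$$\hat w_j(S)\triangleq\sum_{T\subset S}(-1)^{|S\setminus T|}\,\frac{\hat\chi(b_j,\xi_j+1_T/l)}{\hat\chi(0,\xi_j+1_T/l)}. \tag{6}$$

Let $\hat w(S)$ be the row vector of these numbers over the retained tests.

**Step 3.** Let $I$ be the first $i$ such that

$$\hat\delta_i\triangleq\max_{t\in W_i}\|\hat w(\{t\})\|\le n^{-1/(2J+2)}. \tag{7}$$

**Step 4.** Find a complex unit vector $\hat a$ maximizing $U(a)/V(a)$, where

$$U(a)\triangleq\sum_{t\in W_I}|\hat w(\{t\})a|^2,\qquad V(a)\triangleq\frac1n+\sum_{S\subset W_I,\ 2\le|S|\le J}|\hat w(S)a|^2. \tag{8}$$

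This is a Hermitian generalized eigenvalue problem. Put $\hat r_t\triangleq\hat w(\{t\})\hat a$ for $t\in W_I$.

**Step 5.** Solve the $p$ linear equations

$$\hat r_t+\hat c_1\hat r_{t-1}+\dots+\hat c_p\hat r_{t-p}=0,\qquad I+p<t\le I+2p, \tag{9}$$

and keep the real parts of the $\hat c_i$. If $q\le p$, run (9) backwards from $\hat r_{I+1},\dots,\hat r_{I+p}$ down to $\hat r_1$. Then set $\hat h_t\triangleq\mathrm{Re}(\hat r_t/\hat r_1)$ and obtain $\hat d_2,\dots,\hat d_q$ from (3).

If an operation is undefined, the output is zero. The estimates $c_{i,k}$ and $d_{i,k}$ at time $k$ are those of the last completed epoch. The algorithm passes through the data once and stores $O(\log^3k)$ numbers.

### 2.3. Estimation for arbitrary orders under H5–H6

The second estimator is not recursive. It reweights the data so that the last $N$ inputs have Gaussian moments up to order $L$.

Let $\sigma^2=E\eta_k^2$ and let $Z$ be standard normal. For a polynomial $P$, put $P^*(u)\triangleq EP(u+\iota\sigma Z)$. Then $EP^*(x+\eta_k)=P(x)$ for every $x$. Let $H_m$ be the Hermite polynomials, orthonormal in $L^2(\varphi)$. Given $n$ observations, take

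$$N=\lfloor c_\sigma(\log n)^{1/3}\rfloor,\qquad L=N^2,$$

where $c_\sigma>0$ depends only on $\sigma$ and is fixed in the proof of Theorem 3.

Let $\mathsf G=(EH_m(x_k)H_{m'}(x_k))_{0\le m,m'\le L}$. Let $P$ be the polynomial with Hermite coefficients $\mathsf G^{-1}(1,0,\dots,0)^T$, and let $Q(x)=xP(x)$. Estimate $\mathsf G$ by the sample means of $(H_mH_{m'})^*(u_k)$, and call the resulting polynomials $\hat P$ and $\hat Q$. For $i\le q+2p$, put

$$\hat R_i\triangleq\frac1{n-N}\sum_{k=N+1}^ny_k\,\hat Q^*(u_{k-i})\prod_{j\le N,\ j\ne i}\hat P^*(u_{k-j}). \tag{10}$$

Substitute $\hat R_i/\hat R_1$ for $h_i$ in (3). The equations with $q+p<i\le q+2p$ give the denominator, and those with $i\le q$ give the numerator. Denote the result by $\tilde\theta_n$.

## 3. Auxiliary results

Let $i_*=\max(q-p,0)$, and define

$$\mathbf h_i\triangleq(h_{i+1},\dots,h_{i+p})^T,\qquad \delta_i\triangleq\|\mathbf h_i\|,\qquad \Gamma_i\triangleq[\mathbf h_i,\dots,\mathbf h_{i+p-1}].$$

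By (3), $\mathbf h_{i+1}=A\mathbf h_i$ for $i\ge i_*$, where $A$ is a companion matrix. Under H2 it is nonsingular.

**Lemma 2.** *Assume H2, and let $0<\rho_1<\rho_-$ and $\rho_+<\rho_2<1$. For $i\ge i_*$, the matrix $\Gamma_i=A^{i-i_*}\Gamma_{i_*}$ is nonsingular, and*

$$K^{-1}\rho_1^j\delta_i\le\delta_{i+j}\le K\rho_2^j\delta_i,\qquad j\ge0. \tag{11}$$

**Proof.** Suppose $\Gamma_{i_*}$ is singular. By the Cayley–Hamilton theorem, some nonzero row vector annihilates every $\mathbf h_i$ with $i\ge i_*$. Then $D/C$ times a nonzero polynomial of degree less than $p$ is a polynomial, contrary to H2. The bounds (11) follow from the spectral radii of $A$ and $A^{-1}$. □

**Lemma 3.** *Assume H1, H2 and H4. Fix $m\ge1$ and a set $\mathcal E_0$ of $m+1$ lags with $h_i\ne0$. Let $\mathcal E\supset\mathcal E_0$ and $|b|\le1$, and let $\xi$ be finitely supported in $\mathcal E$ with entries in $[-1,1]$. Then*

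$$G(w)=E\exp\Big(\iota bf\Big(w+\sum_{i\in\mathcal E}h_iX_i\Big)+\iota\sum_i\xi(i)X_i\Big)$$

*is of class $C^m$. Its derivatives up to order $m$ are bounded by $K(1+|w|)^K$, with $K$ independent of $\mathcal E$, $b$ and $\xi$.*

**Proof.** Under H4(b), differentiate under the expectation. The moments of $\sum_{i\in\mathcal E}h_iX_i$ are bounded uniformly in $\mathcal E$.

Under H4(a), let $\psi$ be the input density. Then $G$ is the convolution of the bounded function $e^{\iota bf}$ with complex measures of total variation at most one. Among them are the images of $e^{\iota\xi(i)x}\psi(x)dx$ under $x\mapsto-h_ix$, for $i\in\mathcal E_0$. The distributional derivative of each of these is a measure of total variation at most $(\mathrm{TV}(\psi)+1)/|h_i|$. Thus $G$ is continuous and has uniformly bounded distributional derivatives up to order $m+1$. □

Call test $j$ *admissible* if $|\chi(0,\xi_j)|\ge1/4$, and *good* if $|\chi(0,\xi_j)|>3/4$. Define $w_j(S)$ by (6) with $\chi$ in place of $\hat\chi$.

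**Lemma 4.** *Assume H1–H4. Almost surely, for all large $l$, every retained test is admissible and every good test with $j\le\sqrt l$ is retained. Moreover, for all retained $j$ and all $S$ in Step 2,*

$$|\hat w_j(S)-w_j(S)|\le Kl^4n^{-1/2}. \tag{12}$$

**Proof.** The sequences $\xi$ of Step 1 are supported in $[1,\ell]$, where $\ell=l^2+pJ$. The sequence $Z_k(b,\xi)$ is a product of three independent stationary sequences of modulus one, generated by $x$, $\eta$ and $\varepsilon$. Its autocovariance is therefore bounded by the sum of the moduli of their autocovariances.

Let $k>\ell$. Each noise contributes at most 16 times its mixing coefficient at lag $k-\ell$. For the factor generated by $x$, condition on $\{x_t:t<0\}$. The factor at time $0$ is then known. The factor at time $k$ has conditional mean $G(\sum_{i>k}h_ix_{k-i})$, with $G$ as in Lemma 3 for $\mathcal E=\{1,\dots,k\}$. This differs from $G(0)$ by at most $K\rho_2^k$ in $L^1$.

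Hence $E|\hat\chi-\chi|^2\le Kl^2/n$. Step 1 involves $O(l^3)$ means, so the probability that one of the errors exceeds $l^4n^{-1/2}$ is $O(l^{-3})$. The Borel–Cantelli lemma gives the assertions on retained tests. Finally,

$$|\chi(0,\xi_j+1_T/l)-\chi(0,\xi_j)|\le J\,E|e^{\iota u_0/l}-1|\to0.$$

The true and estimated denominators in (6) thus eventually exceed $1/8$ in modulus, and (12) follows. □

## 4. Convergence rate of estimates for the linear part

For an admissible test, define

$$F_j(w)\triangleq\Phi_\varepsilon(b_j)\,E\big[e^{\iota b_jf(v+w)}\Lambda_{\xi_j}\big],\qquad \mu_{j,m}\triangleq F_j^{(m)}(0).$$

By Lemmas 1 and 3, $|\mu_{j,m}|\le K$ for $m\le J$, uniformly in $j$.

**Lemma 5.** *Assume H1–H4. For large $l$, uniformly over the admissible $j$, the indices $i$ and the sets $S\subset W_i$ of Step 2,*

$$w_j(S)=\sum_{m=|S|}^Je_m(S)\,\mu_{j,m}+O(\delta_i^{J+1}). \tag{13}$$

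*The coefficients do not depend on $j$, and*

$$|e_m(S)|\le K\delta_i^m,\qquad e_{|S|}(S)=\pi_1^{|S|}\prod_{t\in S}h_t,\qquad \pi_1=\frac{\iota\,\mathrm{Var}(x_0)}l+O(l^{-2}). \tag{14}$$

**Proof.** Put $Y=\sum_{t\in W_i}h_tX_t$ and $\zeta_t=e^{\iota X_t/l}/\Phi_x(1/l)-1$. For large $l$ we have $|\zeta_t|\le3$. Let

$$G(w)=\Phi_\varepsilon(b_j)\,E\big[e^{\iota b_jf(v-Y+w)}\Lambda_{\xi_j}\big].$$

The support of $\xi_j$ does not meet $W_i$. By (4) and independence,

$$w_j(S)=E\Big[G(Y)\prod_{t\in S}\zeta_t\Big],\qquad \mu_{j,m}=EG^{(m)}(Y). \tag{15}$$

For $z$ near zero, let $\pi(z)=E[\zeta_te^{zX_t}]/Ee^{zX_t}$. Then $\pi(0)=0$, and $\pi_1\triangleq\pi'(0)=E\zeta_tX_t$ is as in (14). Each Taylor coefficient of $\pi$ is bounded uniformly in $l$. Define $e_m(S)$ as the coefficient of $z^m$ in $\prod_{t\in S}\pi(h_tz)$. Since $|h_t|\le K\delta_i$ on $W_i$, (14) holds.

By independence, $E[e^{zY}\prod_{t\in S}\zeta_t]=Ee^{zY}\prod_{t\in S}\pi(h_tz)$. Comparing coefficients gives, for every polynomial $\mathcal T$,

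$$E\Big[\mathcal T(Y)\prod_{t\in S}\zeta_t\Big]=\sum_me_m(S)\,E\mathcal T^{(m)}(Y). \tag{16}$$

Take for $\mathcal T$ the Taylor polynomial of $G$ of degree $J$ at zero. Lemma 3 gives

$$E|G^{(m)}(Y)-\mathcal T^{(m)}(Y)|\le K\delta_i^{J+1-m},\qquad0\le m\le J.$$

Now (13) follows from (14)–(16). □

The next lemma shows that a linearizing combination of tests always exists.

**Lemma 6.** *Assume H1–H4. The vectors $(\mu_{j,1},\dots,\mu_{j,J})$ of the good tests span $\mathbb C^J$.*

**Proof.** Otherwise there is a nonzero operator $\mathcal L=\sum_{m=1}^J\lambda_m(d/dw)^m$ with $\mathcal LF_j(0)=0$ for all good tests. Fix a rational $b$ in a neighbourhood of zero, contained in $[-1,1]$, on which $\Phi_\varepsilon\ne0$. Put

$$G=e^{\iota bf},\qquad v^{(s)}=\sum_{i\le s}h_iX_i,\qquad G_s(w)=EG(w+v-v^{(s)}).$$

Infinitely many $h_i$ are nonzero. By Lemma 3, $G_s$ is smooth with polynomially bounded derivatives.

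Every sufficiently small rational $\xi$ supported in $\{1,\dots,s\}$ gives a good test. Hence

$$E\Big[(\mathcal LG_s)(v^{(s)})\exp\Big(\iota\sum_{i\le s}\xi(i)X_i\Big)\Big]=0$$

for such $\xi$. By H1 the left side is real analytic on $\mathbb R^s$, so it vanishes identically. Uniqueness of Fourier transforms gives

$$(\mathcal LG_s)(v^{(s)})=0\quad\text{a.s., for every }s. \tag{17}$$

*Case H4(b).* The left side of (17) equals $E[(\mathcal LG)(v)\mid X_1,\dots,X_s]$. Letting $s\to\infty$ shows that $(\mathcal Le^{\iota bf})(v)=0$ a.s., simultaneously for all small rational $b$.

Let $m$ be the order of $\mathcal L$. The expression $e^{-\iota bf}\mathcal Le^{\iota bf}$ is a polynomial in $b$, and its coefficient of $b^m$ is $\lambda_m(\iota f')^m$. Thus $f'(v)=0$ a.s., a contradiction.

*Case H4(a).* The support of $v^{(s)}$ is an interval, and $\mathcal LG_s$ vanishes on it by continuity. Its endpoints converge in $[-\infty,\infty]$, because $\sum|h_i|<\infty$. Let $\mathcal I$ be the open interval between the limits. Since $v$ has a density, $P(v\in\mathcal I)=1$.

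As $G_s\to G$ in $L^1_{\rm loc}$, we obtain $\mathcal LG=0$ on $\mathcal I$ in the sense of distributions. So $G$ agrees a.e. on $\mathcal I$ with a smooth solution, and the solutions form a space of dimension at most $J$.

For small rational $b$, this applies to each of $b,2b,\dots,(J+1)b$. Hence $G,G^2,\dots,G^{J+1}$ are linearly dependent. The continuous version of $G$ takes finitely many values on $\mathcal I$, and so is constant. This holds for all small rational $b$, so $f$ is a.e. constant on $\mathcal I$, again a contradiction. □

**Theorem 1.** *Assume H1–H4 and $J+1>2\kappa$. Then the estimates of Section 2.2 satisfy*

$$|c_{i,k}-c_i|=o(k^{-\nu})\quad\text{a.s.}\qquad\forall\,\nu<\frac12-\frac{\kappa}{2J+2},\quad1\le i\le p. \tag{18}$$

*If in addition $q\le p$, then*

$$|d_{i,k}-d_i|=o(k^{-\nu})\quad\text{a.s.}\qquad\forall\,\nu<\frac12-\frac{\kappa}{J+1},\quad2\le i\le q. \tag{19}$$

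**Proof.** We work on the event of probability one given by Lemma 4. The symbol $\lesssim$ denotes an inequality that holds for all large $l$ up to a factor $l^K$. The symbol $\approx$ denotes two such inequalities.

*The selected window.* By (12)–(14), for $t\in W_i$,

$$\hat w_j(\{t\})=\pi_1h_t\mu_{j,1}+O(\delta_i^2)+O(l^4n^{-1/2}).$$

For $i\ge\sqrt l$, the number $\delta_i$ is smaller than any fixed power of $1/l$. By Lemma 6, some fixed good test has $\mu_{j,1}\ne0$. Therefore

$$\hat\delta_i\lesssim\delta_i+n^{-1/2},\qquad\delta_i\lesssim\hat\delta_i+n^{-1/2}.$$

At the first index of the range, $\delta_i\ge e^{-K\sqrt l}$, so (7) fails. At the last, $\delta_i\le e^{-cl^2}$, so (7) holds. Thus $I$ exists, and (7) holds at $I$ and fails at $I-1$. Since $\delta_{I-1}\le K\delta_I$,

$$\delta\triangleq\delta_I\approx n^{-1/(2J+2)},\qquad\delta^{J+1}\approx n^{-1/2}. \tag{20}$$

*The selected combination.* For a unit vector $a$, let $\mu_m(a)=\sum_ja_j\mu_{j,m}$. By (12), (13) and (20), uniformly in $a$ and in the sets $S\subset W_I$,

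$$\Big|\hat w(S)a-\sum_{m=|S|}^Je_m(S)\mu_m(a)\Big|\lesssim n^{-1/2}. \tag{21}$$

In particular, $U(a)\lesssim\delta^2$.

By Lemma 6 there is a fixed unit vector $a^*$, supported on finitely many good tests, with $\mu_1(a^*)\ne0$ and $\mu_m(a^*)=0$ for $2\le m\le J$. By (21), $U(a^*)\gtrsim\delta^2$ and $V(a^*)\lesssim1/n$. Hence $U(\hat a)/V(\hat a)\gtrsim n\delta^2$. Since $V\ge1/n$ and $U\lesssim\delta^2$, it follows that

$$U(\hat a)\gtrsim\delta^2,\qquad V(\hat a)\lesssim1/n. \tag{22}$$

Split $W_I$ into $J$ consecutive blocks of length $p$. By (11), block $m$ contains a lag $t_m$ with $|h_{t_m}|\ge c\delta$. For $S_m=\{t_1,\dots,t_m\}$, (14) gives $|e_m(S_m)|\gtrsim\delta^m$. Apply (21) and (22) to $S_J,S_{J-1},\dots,S_2$ in turn. This yields

$$\delta^m|\mu_m(\hat a)|\lesssim n^{-1/2},\qquad2\le m\le J.$$

Put $\beta=\pi_1\mu_1(\hat a)$. Using (21) for singletons, we get $|\hat r_t-\beta h_t|\lesssim n^{-1/2}$. The first bound in (22) then forces $|\beta|\gtrsim1$. Consequently

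$$|\hat r_t/\beta-h_t|\lesssim n^{-1/2},\qquad t\in W_I. \tag{23}$$

*The coefficients.* Step 5 is unchanged when all $\hat r_t$ are divided by $\beta$. Fix $\kappa'>\kappa$ with $2\kappa'<J+1$. Choose $\rho_1,\rho_2$ in Lemma 2 with $\log\rho_1/\log\rho_2\le\kappa'$. Since $\delta\le K\rho_2^I$,

$$B\triangleq\rho_1^{-I}\le K\delta^{-\kappa'}\lesssim n^{\kappa'/(2J+2)}.$$

The true coefficients solve $\Gamma_I(c_p,\dots,c_1)^T=-\mathbf h_{I+p}$, and $\|\Gamma_I^{-1}\|\le KB$. By (23), the system (9) is a perturbation of this one of size $\lesssim n^{-1/2}$. Since $Bn^{-1/2}$ decays like a power of $n$, (9) is eventually nonsingular and

$$\max_i|\hat c_i-c_i|\lesssim Bn^{-1/2}. \tag{24}$$

Now let $q\le p$, so that $\mathbf h_0=A^{-I}\mathbf h_I$. Take an operator norm with $\|A^{-1}\|<1/\rho_1$. The estimated companion matrix $\hat A$ eventually satisfies the same inequality. Telescoping gives

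$$\|\hat A^{-I}-A^{-I}\|\le KIB\max_i|\hat c_i-c_i|.$$

Together with (23), (24) and $I\le l^2$, this shows that $|\hat r_t/\beta-h_t|\lesssim B^2n^{-1/2}$ for $1\le t\le p$. Because $h_1=1$, the same bound holds for $|\hat h_t-h_t|$, and then for $|\hat d_i-d_i|$.

At time $k$ the last completed epoch has $k/4\le n\le k/2$. As $\kappa'$ may be arbitrarily close to $\kappa$, (18) and (19) follow. □

One estimator can serve for all $\nu$, by the selection rule of Lepskii (1991).

**Corollary 1.** *Assume H1–H4 and $q\le p$, and let a bound $\bar\kappa\ge\kappa$ be known. Then there is an estimator $\theta_k$ with $\|\theta_k-\theta\|=o(k^{-\nu})$ a.s. for every $\nu<1/2$.*

**Proof.** Fix an integer $J_0>2\bar\kappa+2$, and put $\nu_J=1/2-(\bar\kappa+1)/(J+1)$. In epoch $l$, compute the estimates $\hat\theta^{(J)}$ for $J_0\le J\le J_0+\log l$. Select the largest $J$ such that

$$\|\hat\theta^{(J)}-\hat\theta^{(J')}\|\le n^{-\nu_{J'}}\quad\text{for all }J_0\le J'\le J.$$

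By Theorem 1, each fixed $J$ eventually qualifies. The selected estimate is then within $n^{-\nu_J}$ of $\hat\theta^{(J)}$, so its error is $O(n^{-\nu_J})$. Finally, $\nu_J\to1/2$. □

## 5. Finite versus infinite memory

Let $p=0$, so that $h=(1,d_2,\dots,d_q)$. The triples $(\theta,g,\tilde f)$ allowed by H6 form an open subset $\mathcal M$ of $\mathbb R^{q-1}\times\mathcal B\times\mathcal B$. Under H5, all these systems satisfy H1, H3 and H4(a).

We shall imitate a change of $d_2$ by placing small, fast ripples in the input density and in $f$. The comparison uses moment matching, a standard tool for lower bounds (Lepski, Nemirovski, & Spokoiny, 1999). The difficulty here is that each input enters $q$ successive outputs. We first show that Gaussian noise hides the relation between an input and its fast phases.

Below, $d\alpha$ is the uniform probability measure on the torus $\mathbb T^{2q}$.

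**Lemma 7.** *Let $\Psi(x,\alpha)$ take values in $L^1(\mathbb R^d)$ and be $2\pi$-periodic in $\alpha_1,\dots,\alpha_{2q}$. Suppose it is holomorphic near the set $|\mathrm{Im}\,x|\le1$, $|\mathrm{Im}\,\alpha_i|\le1$, and that $\|\Psi\|_1\le B\varphi(\mathrm{Re}\,x)$ on this set. Suppose that $\omega\in\mathbb R^{2q}$ satisfies*

$$|m\cdot\omega|\ge M^2\quad\text{for all }m\in\mathbb Z^{2q}\text{ with }0<|m|_1\le M^2. \tag{25}$$

*Then*

$$\Big\|\int\Psi(x,\omega x)\,dx-\iint\Psi(x,\alpha)\,d\alpha\,dx\Big\|_1\le KBe^{-M^2/2}.$$

**Proof.** Expand $\Psi=\sum_m\Psi_m(x)e^{\iota m\cdot\alpha}$. Shifting the contours in $\alpha$ and $x$ gives

$$\Big\|\int\Psi_m(x)e^{\iota(m\cdot\omega)x}dx\Big\|_1\le Be^{-|m|_1-|m\cdot\omega|}.$$

For $m\ne0$, (25) implies $|m|_1+|m\cdot\omega|\ge(M^2+|m|_1)/2$. Sum over $m\neq0$. □

**Theorem 2.** *Assume H5–H6, $p=0$ and $q\ge2$. Let $\gamma=(6q+5)(r+1)(q+2)+1$.*

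*(i) For every nonempty open $\mathcal O\subset\mathcal M$ and all large $n$, there are two systems in $\mathcal O$ with the same input density and $|d_2-d_2'|\ge(\log n)^{-\gamma}$, whose laws of $(u_k,y_k)_{1\le k\le n}$ are within $1/n$ in total variation.*

*(ii) For any sequence of estimators $\hat d_{2,n}$, the systems at which $(\log n)^\gamma(\hat d_{2,n}-d_2)\to0$ in probability form a meagre subset of $\mathcal M$.*

**Proof.** By Gaussian mollification, $\mathcal O$ contains a point $(\theta_0,g_0,\tilde f_0)$ at which $g_0$ and $\tilde f_0$ are entire and bounded on horizontal strips. Let $\psi_0$ and $f_0$ be its input density and nonlinearity. Put

$$M=\lceil3\log n\rceil,\qquad\lambda=M^{6q+4},\qquad a=(M\lambda)^{-r-1},\qquad\Delta=a^{q+2}.$$

Then $\Delta\ge(\log n)^{-\gamma}$ for large $n$. Given $h$, let $h'$ be obtained by adding $\Delta$ to its second coordinate.

*Choice of frequencies.* Choose $\theta$ in a small fixed cube around $\theta_0$ so that

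$$|m\cdot h|,\ |m\cdot h'|\ge M^{-2q-1}\quad\text{for all }m\in\mathbb Z^q\text{ with }0<|m|_1\le M^2.$$

There are $O(M^{2q})$ conditions, so they exclude a set of measure $O(1/M)$.

Next choose $\tau\in[1,2]$ so that $|m\cdot(h,\tau h')|\ge M^{-6q-2}$ for all $m\in\mathbb Z^{2q}$ with $0<|m|_1\le M^2$. This is automatic when the second half of $m$ is zero. Each of the other $O(M^{4q})$ conditions excludes a set of measure at most $2M^{-4q-1}$. Thus $\tau$ exists, and $\omega=\lambda(h,\tau h')$ satisfies (25).

*The two systems.* Let $T_m$ be the Chebyshev polynomials, and put

$$B_m(t)=\frac1{2\pi}\int_0^{2\pi}T_m(t+\cos\vartheta)\,d\vartheta,\qquad1\le m\le M.$$

A complex point within $M^{-2}$ of $[-1,1]$ has the form $\cos\zeta$ with $|\mathrm{Im}\,\zeta|\le K/M$, so $|T_m|\le K$ there. Since $B_m(0)=0$, the Schwarz lemma gives $|B_m(t)|\le KM^2|t|$ for $|t|\le M^{-2}$.

Let $s(x)$ be the convolution of $\varphi$ with the identity function clipped to $[-2M,2M]$. It is entire, and $|s(x)|\le KM$ for $|\mathrm{Im}\,x|\le2$. Since $\psi_0\le K\varphi$, we also have $\int|s(x)-x|\psi_0(x)dx\le Ke^{-M}$. Define

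$$A_{2,m}(x)=a^{1-q}B_m\big(a^{q+1}s(x)\big),\qquad A_{i,m}(x)=a\quad(i\ne2),$$

$$\varrho(x,\alpha)=\prod_{i=1}^q\Big(1+2\sum_{m=1}^MA_{i,m}(x)\cos m\alpha_i\Big). \tag{26}$$

For $|\mathrm{Im}\,x|\le2$ we have $|A_{2,m}(x)|\le KM^3a^2\le a$. Hence $\varrho(x,\cdot)$ is a probability density on $\mathbb T^{2q}$ for each real $x$. By Cauchy's estimates, $\varrho(x,\omega x)-1$ has $\mathcal B$-norm at most $KMa(M\lambda)^r=K/\lambda$.

Give both systems the input density proportional to $\psi_0(x)\varrho(x,\omega x)$. Their impulse responses and nonlinearities are

$$h,\quad v\mapsto f_0(v+a\cos\lambda v),\qquad\text{and}\qquad h',\quad v\mapsto f_0(v+a\cos\tau\lambda v).$$

Since $a\lambda^r\to0$, both systems lie in $\mathcal O$ for large $n$.

Write $\alpha_k=\omega x_k$ and $v_k=\sum_{i\le q}h_ix_{k-i}$. Put $\vartheta_k=\sum_{i\le q}\alpha_{k-i,i}$ and $\vartheta_k'=\sum_{i\le q}\alpha_{k-i,q+i}$. The two outputs are

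$$f_0(v_k+a\cos\vartheta_k)+\varepsilon_k,\qquad f_0(v_k+\Delta x_{k-2}+a\cos\vartheta'_k)+\varepsilon_k. \tag{27}$$

*Replacing the phases.* Define two auxiliary models by (27) and $u_k=x_k+\eta_k$, but with the pairs $(x_k,\alpha_k)$ drawn independently from the density $\psi_0(x)\varrho(x,\alpha)$. We pass from each true model to its auxiliary model one pair at a time.

Given the other pairs, the pair $(x_k,\alpha_k)=(x,\alpha)$ affects at most $q+1$ observations. Let $\Psi(x,\alpha)$ be their conditional Gaussian density multiplied by $\psi_0(x)\varrho(x,\alpha)$. By (27), their means are entire in $(x,\alpha)$. The imaginary parts of the means are bounded on the set of Lemma 7, uniformly in the other pairs. A Gaussian density of variance $\varsigma^2$ with complex mean $z$ has $L^1$ norm $\exp((\mathrm{Im}\,z)^2/2\varsigma^2)$. Hence Lemma 7 applies with $B=e^{KM}$.

Taking total masses in that lemma shows that the normalizing constant of the input density is $1+O(e^{-M})$. Each replacement therefore costs $O(e^{-M})$ in total variation. All of them together cost $O(ne^{-M})$.

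*Comparing the auxiliary models.* Condition on the whole input sequence. By (26), all the $\alpha_{k,i}$ are then independent, and each occurs in only one of the sums $\vartheta_k,\vartheta_k'$. So the outputs are conditionally independent in both models. Moreover, $\vartheta'_k$ is uniform, and for $1\le m\le M$,

$$E[T_m(\cos\vartheta_k)\mid x]=\prod_{i=1}^qA_{i,m}(x_{k-i})=B_m\big(a^{q+1}s(x_{k-2})\big).$$

It follows that $a\cos\vartheta_k$ and $\Delta s(x_{k-2})+a\cos\vartheta'_k$ have the same conditional moments up to order $M$. Both are bounded by $2a$.

The density of $f_0(v_k+w)+\varepsilon_k$ is an $L^1$-valued holomorphic function of $w$. It is bounded on $|w|\le1$, uniformly in $v_k$. Taylor expansion shows that these two random shifts give output densities within $K(2a)^{M+1}$ in $L^1$. Replacing $s(x_{k-2})$ by $x_{k-2}$ costs $O(e^{-M})$ on average, because $f_0$ is Lipschitz.

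Summing over $k$, the two true laws are within $Kne^{-M}\le1/n$ in total variation. This proves (i).

For (ii), let $\mathcal M_j$ be the set of systems satisfying

$$P\big(|\hat d_{2,n}-d_2|>\tfrac13(\log n)^{-\gamma}\big)\le\tfrac14\quad\text{for all }n\ge j.$$

For fixed $n$, the law of the data is continuous on $\mathcal M$ in total variation. The displayed probability is therefore lower semicontinuous, and $\mathcal M_j$ is closed.

For $n\ge j$, two systems of $\mathcal M_j$ with $|d_2-d_2'|\ge(\log n)^{-\gamma}$ have laws at distance at least $1/2$. By (i), $\mathcal M_j$ has empty interior. The set in (ii) is contained in $\bigcup_j\mathcal M_j$. □

**Remark 1.** Part (i) applies even to an estimator that is told the input density, and in every neighbourhood of a linear system with Gaussian input. Both the input noise and the non-Gaussianity are needed. For $g=0$ the polynomial rate of Mu and Chen (2013) holds. For $\eta_k=0$ and known $g$, the identity $E[y_k(x_{k-i}-g'(x_{k-i}))]=h_iEf'(v)$ gives the rate $n^{-1/2}$.

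**Theorem 3.** *Assume H5–H6, and let $\tilde\theta_n$ be the estimator of Section 2.3.*

*(i) If $p=0$, then $\|\tilde\theta_n-\theta\|=O_P((\log n)^{-r/3})$.*

*(ii) If H2 holds, then for any $q$, $\|\tilde\theta_n-\theta\|=O_P(\exp(-c(\log n)^{2/3}))$, where $c>0$ depends on the system.*

**Proof.** Let $R_i$ be the mean of a summand in (10) when $P,Q$ replace $\hat P,\hat Q$.

*Stochastic error.* Since $\psi/\varphi$ is bounded above and below, the eigenvalues of $\mathsf G$ lie in $[1/K,K]$. Hence $\|P\|_{L^2(\varphi)}\le K$ and $\|Q\|_{L^2(\varphi)}\le KN$. The formula

$$H_m^*(u)=E\big(u+\iota\sqrt{1+\sigma^2}\,Z\big)^m/\sqrt{m!}$$

gives $\|H_m^*(u_k)\|_4\le KK_0^m$, where $K_0$ depends only on $\sigma$. The Hermite coefficients of $H_mH_{m'}$ are at most $K^L$. So the errors in $\mathsf G$, and in the coefficients of $P$ and $Q$, are $O_P(K^Ln^{-1/2})$.

Replace the $N$ estimated factors in (10) by the true ones, one at a time. Since the $u_k$ are independent, this changes $\hat R_i$ by $O_P(e^{K_1N^3}n^{-1/2})$, where $K_1$ depends only on $\sigma$. The new summands are stationary, with $L^2$ norm at most $e^{K_1N^3}$.

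For $k\ge N$, deleting the lags above $k$ from $v_k$ makes summand $k$ independent of summand $0$. Since $f$ is Lipschitz, the $L^2$ error of this deletion is at most $Ke^{K_1N^3}\sum_{j>k}|h_j|$. The variance of the average is thus $O(Ne^{2K_1N^3}/n)$. Choosing $K_1c_\sigma^3\le1/5$, we obtain

$$\hat R_i-R_i=O_P(n^{-1/4}). \tag{28}$$

*Reduction of the bias.* The polynomial $P$ is the orthogonal projection of $\varphi/\psi$ in $L^2(\psi)$ onto the polynomials of degree at most $L$. Thus $P\psi$ and $\varphi$ have the same moments up to order $L$. Also

$$R_i=E\Big[f(v)X_i\prod_{j\le N}P(X_j)\Big].$$

Let $R_i^0$ be the value of $E[f(v)X_i]$ when $X_1,\dots,X_N$ are replaced by standard normal variables. Gaussian integration by parts gives $R_i^0=h_iR_1^0$, with $R_1^0\ge1-\|\tilde f'\|_\infty>0$.

The linear part of $f$ contributes equally to $R_i$ and $R_i^0$. Hence

$$|R_i-R_i^0|\le\|\tilde f\|_\infty\,\|\Pi-\Pi^0\|_1. \tag{29}$$

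Here $\Pi$ and $\Pi^0$ are the densities of the images of the signed measures $x_i\prod_{j\le N}(P\psi)(x_j)dx_j$ and $x_i\prod_{j\le N}\varphi(x_j)dx_j$ under the map $\sum_{j\le N}h_jx_j$.

*The case $p=0$.* The factors with $j>q$ integrate to one. Since $\varphi/\psi\in\mathcal B$, truncating its Hermite series at degree $L$ leaves an $L^2(\varphi)$ error $O(L^{-r/2})$. By the projection property and the Cauchy–Schwarz inequality,

$$\int(1+|x|)\,|P\psi-\varphi|\,dx\le KL^{-r/2}.$$

So (29) is $O(N^{-r})$.

*The case $p\ge1$.* The Fourier transforms of $\Pi$ and $\Pi^0$ are $\prod_{j\le N}\Omega_j(h_jt)$ and $\prod_{j\le N}\Omega^0_j(h_jt)$. Here $\Omega_j$ and $\Omega_j^0$ are the transforms of $P\psi$ and $\varphi$, with an extra factor $x$ when $j=i$. For some $\beta_0>0$ and all large $N$,

$$|\Omega_j(s)|,\ |\Omega_j^0(s)|\le K\min(1,N/|s|), \tag{30}$$

$$|\Omega_j(s)-\Omega_j^0(s)|\le e^{-L}\quad\text{for }|s|\le\beta_0N. \tag{31}$$

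For (30), integrate by parts and use $\|P'\|_{L^2(\varphi)}\le N\|P\|_{L^2(\varphi)}$ and $\psi'=(g'-x)\psi$. For (31), expand $e^{\iota sx}$ to degree $L-1$. The polynomial part cancels. The remainder is at most

$$K|s|^L(EZ^{2L+2})^{1/2}/L!\le(K|s|/N)^L.$$

We claim that the two products differ by at most $e^{-cN^2}\min(1,N/|t|)$. There are three cases.

1. Suppose $|t|\max_j|h_j|\le\beta_0N$. Telescope the difference and use (30) and (31).
2. Suppose the first case fails and $\delta_{N-p}|t|\le\beta_0N$. Take the first $j\ge q$ with $\delta_j|t|\le\beta_0N$. Then $\delta_j|t|\ge cN$, by (11) if $j>q$ and by the failure of the first case if $j=q$. So some lag $j'\in[2,N]$ has $cN\le|h_{j'}t|\le\beta_0N$. By (31) and Gaussian decay, its factor is at most $e^{-cN^2}$ in both products.
3. Suppose $\delta_{N-p}|t|>\beta_0N$. By (11), $\delta_j|t|\ge Ne^{cN}$ for $q\le j\le N/2$. By (30), at least $N/(3p)$ lags in $[2,N]$ have factors bounded by $Ke^{-cN}$ in both products.

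In the last two cases, lag $1$ supplies the factor $K\min(1,N/|t|)$, and the remaining lags contribute at most $K^N$. This proves the claim.

By Plancherel's theorem, $\|\Pi-\Pi^0\|_2\le e^{-\beta_1N^2}$ for some $\beta_1>0$. Both densities have first absolute moment at most $K^N$. Splitting the integral at $|v|=e^{\beta_1N^2}$ gives $\|\Pi-\Pi^0\|_1\le e^{-cN^2}$.

In both cases, (28) and (29) give the asserted rate for $\hat R_i/\hat R_1-h_i$. For $p=0$ this is the conclusion. For $p\ge1$, $\Gamma_q$ is nonsingular by Lemma 2, so $\theta$ is a locally smooth function of $h_1,\dots,h_{q+2p}$. □

## 6. Example

Let $x_k=\pm1$ with equal probabilities and $f(v)=v^3$. Let the noises satisfy H3, with zero means and finite variances. Then H4(b) holds, and direct expansion gives

$$Ey_ku_{k-i}=3\sigma_v^2h_i-2h_i^3,\qquad\sigma_v^2=\sum_jh_j^2.$$

First take $h_i=2^{1-i}$. The ratio $Ey_ku_{k-2}/Ey_ku_{k-1}$ equals $7/8$, whereas $h_2=1/2$. The correlation estimate designed for Gaussian input is therefore inconsistent. Here $\kappa=1$, and Theorem 1 with $J=9$ estimates $c_1$ with error $o(k^{-\nu})$ for every $\nu<0.45$.

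Next take $h_i=(s_i+s_i^3)/2$ with $s_i=2^{1-i}$, so that $p=q=2$ and $\kappa=3$. Then

$$Ey_ku_{k-i}=\tfrac32\sigma_v^2s_i+\big(\tfrac32\sigma_v^2-\tfrac14\big)s_i^3+O(s_i^5).$$

The distortion of the slow mode decays exactly like the fast mode. The relative weight of the two modes in the correlations is thus wrong at all large lags, and using remote lags alone does not remove the bias. Step 4 cancels this distortion, and Theorem 1 applies for every $J\ge6$.

## 7. Conclusion

Under H1–H4 and $q\le p$, the linear subsystem of an EIV Wiener system can be identified recursively at a nearly parametric rate. The input law, the noise laws and the nonlinearity may all be unknown. The information comes from the tail of the impulse response. In the class H5–H6, removing that tail makes the best rate logarithmic.

The results are asymptotic, and the constants depend on $J$ and on the system. For $q>p\ge1$, Theorem 1 covers only the denominator, and it remains open whether the numerator admits a polynomial rate. The exponents in Theorems 2 and 3(i) do not match. Coloured inputs and MIMO systems are also left for future work.
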